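\documentclass{article}

\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=3.5cm]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{as}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BL}{\mathbf{BL_1}}

\title{A short proof of the uniform delta method,\\ and a correction to its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much weak convergence theory does the uniform delta method require?
We show that the definition of the bounded Lipschitz metric is enough.
The sufficiency part of the main theorem of \cite{kasy} follows, under weaker assumptions, by taking expectations in one pointwise inequality.
The function $\min(1,\epsilon\|x\|)$ which appears in that inequality also detects non-convergence.
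The non-convergence part of the theorem, however, is false as printed, and we give a smooth counterexample.
We prove this part under a corrected hypothesis.
The correction is automatic for pivotal or uniformly nondegenerate normal limits, and it is the weakest possible when the set on which the remainder diverges is bounded.
\end{abstract}

\noindent \textsc{JEL Classification: C10\\
Key Words: Delta method, uniform convergence, bounded Lipschitz metric}

\section{Introduction}

The delta method replaces a function of an estimator by its linearization.
This replacement can be justified at every fixed parameter value and yet, at each sample size, be badly wrong somewhere in the parameter space.
Theorem 2 of \cite{kasy} ties this phenomenon to the size of the Taylor remainder relative to the derivative.\footnote{Throughout, ``printed'' refers to the arXiv version of July 2015. We have not checked the statement in the journal version.}
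Part 1 of that theorem says that the approximation is uniformly valid if the relative remainder is uniformly small.
Part 2 says that it is not if the relative remainder diverges on an open set $A$ to which the limit distributions give probability bounded away from zero.

This note gives a shorter proof. The original argument for part 1 has four steps:
(i) a mapping theorem for the linear term,
(ii) a transfer of tightness from the limit to the estimator,
(iii) convergence of the remainder in probability, and
(iv) Slutsky's theorem, for a target distribution which moves with the sample size.
We replace all four by one observation.
\emph{A test function of the nonlinear statistic lies below a bounded Lipschitz function of the underlying estimator.}
The convergence assumption applies to this upper bound directly, so no probability involving the remainder has to be estimated.
Similarly, one test function replaces the original argument by contradiction for part 2.

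We prove part 1 at full strength, and without three of its hypotheses.
Part 2 cannot be proved as printed.
Its hypotheses allow the probability of $A$ to pile up at the boundary of $A$, and the delta method can then be exact.
We prove part 2 when some of this probability stays a fixed distance from the boundary.
We also show that this recovers the printed statement for the usual limit distributions, and that for bounded $A$ no weaker condition on $A$ and the limit distributions would suffice.

Section \ref{sec:lit} discusses earlier work, and section \ref{sec:prelim} fixes notation.
Section \ref{sec:main} states the results.
Section \ref{sec:app} contains an example and the counterexample.
Proofs are in appendix \ref{sec:proofs}; the proof of the main theorem comes first and uses no other result.

\section{Literature}
\label{sec:lit}

The setting, the normalized remainder, and the two conditions on this remainder are due to \cite{kasy}.
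Earlier uniform delta methods let the parameter converge to a point of continuous differentiability \citep[section 3.4]{vdv} or assume compactness \citep[theorem B.3]{bcfh}, and so do not contain his theorem.
Uniform versions of Slutsky's theorem and of the continuous mapping theorem, the tools of the four-step argument, have since been developed by \cite{bh} and \citet[appendix B]{cph}.
Under additional smoothness and moment conditions, \cite{pm} and \cite{gs} obtain error bounds of optimal order for functions of sample means. We do not aim at optimal rates.

Our ingredients are classical.
Comparison with a Lipschitz function, and in particular with a truncated distance to a set, is how the portmanteau theorem is proved \citep[theorem 2.1]{bill}.
Using the Lipschitz property of a test function for small errors and its boundedness otherwise is how Slutsky's theorem is proved \citep[theorem 2.7]{vdv}.
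What we add is a choice of upper bound which lets these two devices do all the work in one step.
The uniform absolute continuity in proposition \ref{prop:auto}, and the argument given for that proposition, come from the uniform portmanteau theorem of \citet[theorem 2.1]{bh}.
We are not aware of an earlier counterexample to part 2.

\section{Preliminaries}
\label{sec:prelim}

Probabilities $P_\theta$ and expectations $\Ex_\theta$ are indexed by an arbitrary set $\Theta$. Norms are Euclidean.

\begin{defi}[Uniform convergence in distribution]$\;$\\
Write $\BL$ for the class of real functions which are $1$-Lipschitz and bounded by $1$ in absolute value, and let
\[
d^\theta_{BL}(U,V)=\sup_{h\in\BL}\big|\Ex_\theta h(U)-\Ex_\theta h(V)\big|.
\]
Then $U_n$ converges uniformly in distribution to $U$ if $d^{\theta_n}_{BL}(U_n,U)\to0$ along every sequence $\theta_n$ in $\Theta$.
\end{defi}

For an open set $A$ and $\rho\ge0$, let
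\[
A_\rho=\{s:\dist(s,A^c)>\rho\}.
\]
Since $A$ is open, $A_\rho$ increases to $A_0=A$ as $\rho\downarrow0$.

\section{The uniform delta method}
\label{sec:main}

Let $T_n$ be an estimator of $\mu=\mu(\theta)\in\mathbb{R}^{d_t}$, and let $r_n\to\infty$ be positive constants.
Let $\phi$ be a measurable $\mathbb{R}^{d_x}$-valued function whose domain contains the values of $T_n$.
We assume that at each $m\in\mu(\Theta)$ it has a derivative $D(m)$ with nonzero rows $D_k(m)$, and we put $E(m)=\diag(\|D_k(m)\|)^{-1}$.
The variables of interest are
\[
S_n=r_n(T_n-\mu),\qquad
X_n=r_nE(\mu)\big(\phi(T_n)-\phi(\mu)\big),\qquad
X=E(\mu)D(\mu)S,
\]
where $S$ is the limit in the following assumption.

\begin{as}[Convergence to a tight family]$\;$
\label{as:S}
\begin{enumerate}
\item $S_n$ converges uniformly in distribution to $S$.
\item $\sup_\theta P_\theta(\|S\|>M)\to0$ as $M\to\infty$.
\end{enumerate}
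\end{as}

The normalized remainder is
\[
\Delta(t,m)=\frac{\big\|E(m)\big(\phi(t)-\phi(m)-D(m)(t-m)\big)\big\|}{\|t-m\|},\qquad \Delta(m,m)=0.
\]

\begin{theo}[Uniform delta method]$\;$\\
\label{theo:main}
Let assumption \ref{as:S} hold.
\begin{enumerate}
\item If there is a function $\widetilde\delta$, with $\widetilde\delta(u)\to0$ as $u\downarrow0$, such that
\begin{equation}
\label{eq:small}
\Delta(t,m)\le\widetilde\delta(\|t-m\|)\quad\text{for all $t$ and all $m\in\mu(\Theta)$,}
\end{equation}
then $X_n$ converges uniformly in distribution to $X$.

\item Let $A\subset\mathbb{R}^{d_t}$ be open, with $\underline s=\inf_{s\in A}\|s\|>0$.
Let $m_n=\mu(\theta_n)$ and $\epsilon'_n\to\infty$ satisfy
\begin{equation}
\label{eq:large}
\Delta(m_n+s/r_n,m_n)\ge\epsilon'_n\quad\text{for all $s\in A$.}
\end{equation}
Then for every $\rho>0$
\begin{equation}
\label{eq:chain}
\liminf_n d^{\theta_n}_{BL}(X_n,X)\;\ge\;\liminf_n P_{\theta_n}(S_n\in A)\;\ge\;\liminf_n P_{\theta_n}(S\in A_\rho).
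\end{equation}
In particular, uniform convergence of $X_n$ to $X$ fails if
\begin{equation}
\label{eq:margin}
\inf_\theta P_\theta(S\in A_\rho)>0\quad\text{for some $\rho>0$.}
\end{equation}
\end{enumerate}
\end{theo}

Both parts are proved with the function $w(x)=\min(1,\epsilon\|x\|)$.
For large $n$, conditions \eqref{eq:small} and \eqref{eq:large} give, respectively, the pointwise inequalities
\[
h(X_n)\le h\big(E(\mu)D(\mu)S_n\big)+2w(S_n)\quad(h\in\BL),
\qquad\quad
w(X_n)\ge\mathbf{1}(S_n\in A),
\]
and it remains to take expectations.\\

\textbf{Remarks:}
\begin{itemize}
\item \cite{kasy} imposes three further conditions: $S$ is continuously distributed under each $\theta$, $\phi$ is continuously differentiable on an open set containing $\mu(\Theta)$, and $D$ has full row rank on $\mu(\Theta)$. We use none of them. Otherwise, part 1 is his part 1.
\item The \emph{printed hypotheses} of his part 2 are these three conditions together with those of our part 2, but with $\rho=0$ in \eqref{eq:margin}. That is, he asks for $P_\theta(S\in A)\ge\underline p>0$ for all $\theta$.
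\item His proof infers from this that $P_{\theta_n}(S_n\in A)>\underline p/2$ for large $n$. This is the step which fails in section \ref{ssec:counter}. Whenever the inferred bound is true, the first inequality in \eqref{eq:chain} gives non-convergence. Theorem \ref{theo:main} therefore covers every case in which the original argument is valid.
\end{itemize}

The printed statement becomes correct if the laws of $S$ are absolutely continuous uniformly in $\theta$.

\begin{prop}[When the printed hypotheses suffice]$\;$\\
\label{prop:auto}
Suppose there is a Borel measure $\nu$, finite on bounded sets, such that $\sup_\theta P_\theta(S\in B)\to0$ as $\nu(B)\to0$.
Then the printed hypotheses imply \eqref{eq:margin}, and hence the failure of uniform convergence.
\end{prop}

This covers every pivotal $S$, with $\nu$ the law of $S$.
With Lebesgue measure as $\nu$, it covers $S\sim N(0,\Sigma(\theta))$ when $\det\Sigma(\theta)$ is bounded away from zero.
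For general limit distributions and bounded $A$, condition \eqref{eq:margin} is exactly what is needed.

\begin{prop}[The correction cannot be weakened]$\;$\\
\label{prop:sharp}
Fix a tight family of continuous laws for $S$, and a bounded open set $A$ with $\underline s>0$ and $\inf_\theta P_\theta(S\in A)>0$.
If \eqref{eq:margin} fails, then $\mu$, $r_n$, $T_n$ and $\phi$ can be chosen so that the printed hypotheses hold and $X_n$ converges uniformly in distribution to $X$.
\end{prop}

\section{Applications}
\label{sec:app}

\subsection{A stylized example}

Take $\phi(t)=t^2$, $S\sim N(0,1)$ and $0\notin\mu(\Theta)$.
As computed in \citet[section 5.1]{kasy}, $\Delta(t,m)=|t-m|/(2|m|)$.
If $\mu(\Theta)$ is bounded away from zero, part 1 gives uniform convergence.
Otherwise, choose $\theta_n$ with $r_nm_n\to0$.
Condition \eqref{eq:large} then holds on $A=\{|s|>\rho\}$ for every $\rho>0$, and $A_\rho=\{|s|>2\rho\}$.
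Letting $\rho\downarrow0$ in \eqref{eq:chain} quantifies the failure: $\liminf_n d^{\theta_n}_{BL}(X_n,X)\ge1$.

\subsection{A counterexample to part 2 as printed}
\label{ssec:counter}

In this example $r_n=\sqrt n$, $\phi$ is infinitely differentiable on $\mathbb{R}^2$, and the printed hypotheses hold. Nevertheless $X_n=X$ for every $n$ and every $\theta$.

Let $\Theta=\{1,2,\dots\}$, $\mu(k)=m_k=(3k,0)$, and $A=(1,2)\times(0,1)$.
Under $\theta=k$, let $S=(U,V)$ be uniform on $(1,2)\times(0,1/k)$, and set\footnote{Here and in proposition \ref{prop:sharp}, $k$ can be included in the sample point as a degenerate coordinate, so that $T_n$ is a function of the sample point alone.}
\[
S_n=(U,\;V-80/n),\qquad T_n=m_k+S_n/\sqrt n.
\]
Choose a smooth function $b_k$ which equals $1$ on $\overline A$ and has compact support in the open rectangle $(1/2,3)\times(-1/k,2)$. Define
\[
\phi(t)=t_1+\sum_{k\ge1}b_k\big(\sqrt k\,(t-m_k)\big).
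\]

\emph{The printed hypotheses hold.}
The $k$th summand has compact support in the strip $3k<t_1<3k+3$.
Hence $\phi$ is smooth and equals $t_1$ near each $m_k$, so that $D(m_k)=(1,0)$, $E(m_k)=1$ and $X=U$.
Under every $\theta$, the vector $S$ has a density, $\|S\|\le\sqrt5$, $P_\theta(S\in A)=1$, and $d^\theta_{BL}(S_n,S)\le80/n$.
Finally $\underline s=1$, and for $s\in A$
\[
\Delta(m_n+s/\sqrt n,m_n)=\sqrt n/\|s\|\ge\sqrt{n/5}.
\]

\emph{The approximation is exact.}
Under $\theta=k$ the point $T_n$ lies in the $k$th strip, so
\[
X_n=U+\sqrt n\;b_k\big(\sqrt{k/n}\,S_n\big).
\]
If $n\ge16k$, the first coordinate of $\sqrt{k/n}\,S_n$ is less than $1/2$.
If $n<16k$, then $V-80/n<-4/k$ and $\sqrt{k/n}>1/4$, so the second coordinate is less than $-1/k$.
In both cases $b_k$ vanishes, and $X_n=U=X$.

\section{Conclusion}

The uniform delta method follows from the definition of the bounded Lipschitz metric and a comparison with $\min(1,\epsilon\|x\|)$.
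The same function gives the converse, provided the limit distributions do not concentrate at the boundary of the set on which the remainder diverges.
This proviso is automatic for pivotal and uniformly nondegenerate normal limits, but has to be checked when the limits can degenerate.

\appendix

\section{Proofs}
\label{sec:proofs}

\textbf{Proof of theorem \ref{theo:main}:}\\
Let $L=E(\mu)D(\mu)$ and $c=\sqrt{d_x}\ge1$.
The rows of $L$ are unit vectors, so $\|Ls\|\le c\|s\|$.
By definition, $X=LS$ and
\begin{equation}
\label{eq:rem}
\|X_n-LS_n\|=\Delta(T_n,\mu)\,\|S_n\|.
\end{equation}
For $0<\epsilon\le1$, let $w(x)=\min(1,\epsilon\|x\|)$ and $\tau(\epsilon)=\sup_\theta\Ex_\theta w(S)$.
Then $w\in\BL$. Also $\tau(\epsilon)\to0$ as $\epsilon\downarrow0$, because $\tau(\epsilon)\le\epsilon M+\sup_\theta P_\theta(\|S\|>M)$ for every $M>0$.\\

\textbf{Part 1.}
Let $n$ be so large that $\widetilde\delta\le\epsilon$ on $(0,1/(\epsilon r_n))$.
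For all $\theta$ and all $h\in\BL$,
\[
h(X_n)\le h(LS_n)+2w(S_n).
\]
Indeed, if $\epsilon\|S_n\|\ge1$ this holds because $|h|\le1$. Otherwise \eqref{eq:small} and \eqref{eq:rem} give $\|X_n-LS_n\|\le\epsilon\|S_n\|=w(S_n)$.
As a function of $S_n$, the right side belongs to $(c+2)\BL$. Hence
\[
\Ex_\theta h(X_n)\le\Ex_\theta h(X)+2\tau(\epsilon)+(c+2)\,d^\theta_{BL}(S_n,S).
\]
Since this also holds for $-h$, we get $\limsup_n d^{\theta_n}_{BL}(X_n,X)\le2\tau(\epsilon)$ along any sequence $\theta_n$. Let $\epsilon\downarrow0$.\\

\textbf{Part 2.}
Work under $\theta_n$, with $n$ so large that $(\epsilon'_n-c)\,\underline s\ge1/\epsilon$.
If $S_n\in A$, then \eqref{eq:large} and \eqref{eq:rem} give $\|X_n\|\ge(\epsilon'_n-c)\|S_n\|\ge1/\epsilon$, so that $w(X_n)=1$.
Since $w(X)\le c\,w(S)$,
\[
d^{\theta_n}_{BL}(X_n,X)\ge\Ex_{\theta_n}w(X_n)-\Ex_{\theta_n}w(X)\ge P_{\theta_n}(S_n\in A)-c\,\tau(\epsilon).
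\]
The function $\min(1,\dist(\cdot,A^c)/\rho)$ lies between $\mathbf{1}_{A_\rho}$ and $\mathbf{1}_A$ and belongs to $(1+1/\rho)\BL$, so
\[
P_{\theta_n}(S_n\in A)\ge P_{\theta_n}(S\in A_\rho)-(1+1/\rho)\,d^{\theta_n}_{BL}(S_n,S).
\]
Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives \eqref{eq:chain}.
$\Box$\\[10pt]

\textbf{Proof of proposition \ref{prop:auto}:}\\
Choose $M$ with $\sup_\theta P_\theta(\|S\|>M)\le\underline p/4$.
The bounded sets $B_\rho=\{s\in A\setminus A_\rho:\|s\|\le M\}$ decrease to the empty set as $\rho\downarrow0$, so $\nu(B_\rho)\to0$.
Thus $\sup_\theta P_\theta(S\in B_\rho)\le\underline p/4$ for some $\rho>0$.
For this $\rho$ and every $\theta$, $P_\theta(S\in A_\rho)\ge\underline p/2$.
$\Box$\\[10pt]

\textbf{Proof of proposition \ref{prop:sharp}:}\\
Since \eqref{eq:margin} fails, there are $\theta_k$ with $P_{\theta_k}(S\in A_{1/k})\le1/k$.
No value $\theta$ occurs infinitely often among them, because $P_\theta(S\in A_{1/k})\uparrow P_\theta(S\in A)>0$.
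Passing to a subsequence and relabeling preserves the inequality, so we may take the $\theta_k$ to be distinct.

Let $A\subset\{\|s\|<b\}$, $r_n=n!$, and $m_k=(3bk,0,\dots,0)$.
Set $\mu(\theta_k)=m_k$, and $\mu(\theta)=m_1$ for all other $\theta$. Define
\[
B=\bigcup_{k\ge1}(m_k+A/r_k),\qquad\phi(t)=t_1+\mathbf{1}_B(t).
\]
Since $\underline s>0$, we have $\phi(t)=t_1$ near each $m_k$, so the differentiability and rank conditions hold.
For $s\in A$ we have $\Delta(m_n+s/r_n,m_n)=r_n/\|s\|\ge r_n/b$, which gives \eqref{eq:large}.

When $\mu(\theta)=m_k$, let $S_n$ be the point of the closed set $(r_n/r_k)A^c$ nearest to $S$, with ties broken lexicographically, and let $T_n=m_k+S_n/r_n$.
For $n\ge2$ there are three cases.
\begin{itemize}
\item If $k>n$, then $r_n/r_k\le1/n$, so $\|S_n-S\|\le b/n$.
\item If $k=n$, then $\|S_n-S\|=\dist(S,A^c)$ exceeds $1/n$ with probability at most $1/n$.
\item If $k<n$, then $r_n/r_k\ge n$, so $S_n=S$ unless $\|S\|\ge n\underline s$.
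\end{itemize}
By tightness, $S_n-S\to0$ in probability uniformly in $\theta$.

By construction $T_n\notin m_k+A/r_k$, and the other pieces of $B$ are at distance at least $2b$ from $m_k$.
Hence $P_\theta(T_n\in B)\le P_\theta(\|S_n\|\ge2br_n)\to0$ uniformly in $\theta$.
When $T_n\notin B$, the variables $X_n$ and $X$ are the first coordinates of $S_n$ and $S$.
So $X_n-X\to0$ in probability uniformly in $\theta$ as well.
The bound $d^\theta_{BL}(U,V)\le\Ex_\theta\min(2,\|U-V\|)$ now gives uniform convergence in distribution both of $S_n$ to $S$ and of $X_n$ to $X$.
$\Box$

\end{document}
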